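# Deceptive Exploration Beyond the Square-Root Law: The Exact KL Cost of Deviating from Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent is supposed to run Thompson Sampling on the public rewards of a bandit, but wants to learn which arm has the best private reward. Vurankaya et al. (2025) limit the Kullback-Leibler (KL) divergence in every round and obtain a square-root law: $n$ pulls of a publicly suboptimal arm use a total budget of order $n^2$. We determine the optimal trade-off when the divergence is measured on the whole public record, and show that the square-root law fails. The optimal cost of $n$ pulls is $(r+o(1))\,n\log n$, where $r$ is the number of publicly better arms. This constant does not depend on the gaps, the exponential family or the prior. For identification with error probability $\delta$, the optimal divergence has order $\log(1/\delta)\log\log(1/\delta)$. We find its exact constant on every instance, together with its trade-off against time, and give an algorithm that attains it. With total budget $\epsilon T$ over a known horizon $T$, the best error rate is therefore $\exp(-\Theta(T/\log T))$. The square-root law returns if the agent has no deadline or if the reference is Maillard sampling.

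## 1 Introduction

A randomized learning algorithm gives cover to an agent with a second agenda, since an unexpected action can pass for exploration. Vurankaya et al. (2025) turned this into a bandit problem. Each pull yields a public reward and a private one. An observer sees the actions and the public rewards and expects Thompson Sampling, while the agent looks for the best private arm. The basic question is how much evidence of deviation the agent must leave in order to learn.

Vurankaya et al. allow a KL divergence of $\epsilon$ in each round. They prove that repeatedly boosting a suboptimal arm yields $\Theta(\sqrt T)$ pulls, and derive a posterior error of $\exp(-\Theta(\sqrt T))$. The power of the observer's tests, however, depends only on the law of the whole public record. We measure the divergence of that law and obtain three results.

1. **The cost of pulls.** Collecting $q_an$ pulls of every arm $a$ costs $(1+o(1))\sum_a r_aq_a\,n\log n$, where $r_a$ counts the arms publicly better than $a$ (Theorem 1).
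2. **The cost of identification.** Error probability $\delta$ costs $(C_0^*+o(1))\log(1/\delta)\log\log(1/\delta)$, where $C_0^*$ is the value of a finite-dimensional program (Theorem 2).
3. **The error rate.** The total budget $\epsilon T$ buys error $\exp(-\Omega(T/\log T))$, and no faster rate is possible on all instances (Corollary 1).

The lower bounds cover randomized, adaptive agents. As in Lai and Robbins (1985), the agents must be efficient on all instances.

The gain comes from the order of the pulls. Thompson Sampling rules out a bad arm only when it has many samples of that arm *and* of a better one. An agent that finishes with the worst arm first keeps the public posterior of the better arms vague. It cannot keep them completely vague, because a wrong order costs about $n^2$. It must know the order with error probability about $1/n$, and the observer sees the same data. Each better arm therefore adds $\log n$ to the price of a pull.

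**Related Work.** The closest work is Vurankaya et al. (2025), whose model we use. Our algorithms respect their total budget but spend it unevenly, so they do not satisfy the stepwise constraint. The divergence between trajectory laws is the usual measure of deception in control (Bai et al., 2017; Karabag et al., 2022). Square-root laws under this measure are known for covert best arm identification (Chang and Bloch, 2023) and covert control (Santi et al., 2026). Those works have a bounded budget and a reference that does not learn. Here the agent's pulls determine what the reference knows.

Garivier and Kaufmann (2016) found the optimal sample complexity of best arm identification, and Russo (2020) found the optimal posterior exponent. Kanarios et al. (2024) and Qin and Russo (2024) treat arms with costs. In our problem, sampling one arm permanently raises the cost of the worse arms, and the optimal constant can exceed the one given by fixed costs.

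Several of our tools come from earlier work. Our index is Bayes-UCB (Kaufmann et al., 2012) with the order reversed. Our lower bounds use the change of measure of Lai and Robbins (1985). The pattern of estimating, checking and recovering follows Lattimore and Szepesvári (2017). Fan and Glynn (2021) showed that an undersampled best arm causes heavy regret tails. Our agent undersamples the better arms on purpose.

## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, $z_+=\max(z,0)$ and $1/\infty=0$. Vector inequalities are coordinatewise. Positive constants $c,C$ may depend on the instance and on fixed parameters, and may change between lines. A random variable $V\ge0$ is *light-tailed* if $\mathbb P(V>v)\le Ce^{-cv}$.

### 2.1 Multi-armed Bandits

There are $K\ge2$ arms. In round $t$ the agent pulls arm $A_t$, and $N_a(t)$ counts the pulls of $a$ in the first $t$ rounds. Each arm has an i.i.d. sequence of public rewards and one of private rewards, all independent. Its $s$-th pull reveals the $s$-th term of both.

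Public rewards come from a regular one-parameter natural exponential family. Its densities $f_u$ are indexed by the mean $u$ in an open interval $\mathcal U$, and $d(u,v)$ is the KL divergence between $f_u$ and $f_v$. Arm $a$ has public mean $\mu_a$ and private rewards $\mathcal N(\theta_a,1)$. An *instance* is a pair $\nu=(\mu,\theta)$ in which each vector has distinct entries. We write $\hat\mu_a(s)$ and $\hat\theta_a(s)$ for the means of the first $s$ samples.

### 2.2 Thompson Sampling

Thompson Sampling (Thompson, 1933) draws one value from each arm's public posterior and pulls the arm with the largest draw. Let $\pi_{\mathrm{ref},t}$ be its action distribution in round $t$. The priors are independent, each with a positive probability density on $\mathcal U$. We also allow Gaussian rewards with the flat prior, as in Vurankaya et al. Both the reference and the agent pull arm $t$ in rounds $t\le K$.

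### 2.3 Best Arm Identification

Let $a^*$ be the best private arm. We say that $w\in(0,\infty]^K$ *resolves* $\theta\in\mathbb R^K$ if some arm $a$ satisfies
$$\theta_a-\theta_b\ge\sqrt{2(1/w_a+1/w_b)}\qquad\text{for all }b\ne a. \tag{1}$$
Without an observer, the optimal expected number of pulls is $(T^*+o(1))\log(1/\delta)$, where $T^*=\min\{\sum_aw_a:w\text{ resolves }\theta\}$ (Garivier and Kaufmann, 2016).

## 3 Problem Statement

The agent does not know the instance. It follows an arbitrary, possibly randomized policy up to a finite stopping time $\tau$, and follows the reference afterwards. The observer sees the infinite record of actions and public rewards, but not $\tau$. Let $Q_\nu$ and $Q^{\mathrm{ref}}_\nu$ be the laws of this record under the agent and under the reference, and set
$$D=d_{KL}(Q_\nu,Q_\nu^{\mathrm{ref}}).$$
Let $D_T\le D$ be the divergence of the first $T$ rounds. By the chain rule and data processing, a stepwise budget $\epsilon$ implies $D_T\le\epsilon T$.

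**Problem.** Find the least $D$, as $n\to\infty$, for a family of agents indexed by $n$ that performs one of the following tasks.

- *Quota task.* For a given $q\in(0,\infty)^K$, ensure $N(\tau)\ge nq$.
- *Identification task.* Privately recommend an arm at time $\tau$. On every instance, the error probability must be at most $\delta=e^{-n}$ for all large $n$.

An agent that guesses the public order pays $O(n)$ when it is right and order $n^2$ when it is wrong. As in the theory of regret, a lower bound for individual instances must exclude such guessing.

**Definition 1.** Let $\beta\in(0,1]$. A family is *$\beta$-efficient* if, on every instance, $D\le n^{2-\beta+o(1)}$ and $\log\mathbb E[\tau]=o(n)$.

**Remark:** *The condition on time is mild. Some such condition is needed, because honest Thompson Sampling collects $n$ pulls of every arm in exponential time.*

## 4 Characterizing the KL Cost of Pulls

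All proofs are in the appendix. Call $S_t=-\log\pi_{\mathrm{ref},t}(A_t)$ the *price* of round $t$, and let $S=\sum_{t\le\tau}S_t$. For a vector of counts $N$, define
$$I_a(N)=\sum_{b:\,\mu_b>\mu_a}N_b\,d(\mu_b,\mu_a).$$

**Lemma 1.** Fix an instance and $\gamma\in(0,1)$. There are $c>0$ and a light-tailed $V$, depending only on the reward sequences, with the following property. For every agent and every $t>K$, with $a=A_t$ and $N=N(t-1)$,
$$\min\{(1-\gamma)I_a(N),\,cN_a\}-V\;\le\;S_t\;\le\;(1+\gamma)I_a(N)+V.$$

The square-root law arises when the minimum equals $cN_a$. The upper bound does not involve $N_a$, so an arm stays cheap as long as the better arms have few samples. The next lemma connects prices to divergence.

**Lemma 2.** (a) For every agent, every reference, every integer $H$ and every $\rho\ge1$,
$$D_H\ge\mathbb E\sum_{t\le H}(S_t-\log\rho)_+-KH/\rho.$$
(b) Suppose the agent is deterministic up to $\tau$. Then $D\le\mathbb E[S]$. Moreover, $Q_\nu(\mathcal A)\le\mathbb P(S>z)+e^zQ^{\mathrm{ref}}_\nu(\mathcal A)$ for every public event $\mathcal A$ and every $z$.

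**Definition 2.** Given a level $m>0$, let $L_a$ be the $e^{-m}$-quantile of the current public posterior of arm $a$. The *Worst-First* rule pulls the arm with the smallest $L_a$ among those with $N_a<nq_a$. It stops when all quotas are met.

**Theorem 1.** Let $r_a=|\{b:\mu_b>\mu_a\}|$ and $R=\sum_ar_aq_a$. The following hold on every instance.

(a) Worst-First with $m=\log n$ is $1$-efficient and has $D=(R+o(1))\,n\log n$.

(b) Every $\beta$-efficient family for the quota task has $\liminf D/(n\log n)\ge\beta R$.

(c) For all $n,m\ge1$ and every public event $\mathcal A$, Worst-First satisfies
$$Q_\nu(\mathcal A)\le Ce^{-m}+e^{Cnm}Q^{\mathrm{ref}}_\nu(\mathcal A).$$

Part (c) bounds the power of every detector, even one that knows the instance and the agent's algorithm. For example, let $m\to\infty$ arbitrarily slowly and take $n=T/m^2$. The agent collects almost linearly many pulls of every arm by round $T$. Yet every detector with false alarm probability at most $e^{-\epsilon T}$ has vanishing power.

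The improvement needs both a known target and a reference that is sensitive to uncertainty about the better arms.

**Proposition 1.** (a) Suppose a single policy has $D_T=O(T)$ as $T\to\infty$ and almost surely pulls the best public arm infinitely often. Then $N_a(T)/\sqrt T$ is bounded in probability for every other arm $a$.

(b) Let the public rewards be unit-variance Gaussian. Replace the reference by Maillard sampling,
$$\pi_{\mathrm{ref},t}(a)\propto\exp\big(-N_a(\max_b\hat\mu_b-\hat\mu_a)^2/2\big).$$
Then every family for either task with $\log\mathbb E[\tau]=o(n)$ has $D=\Omega(n^2)$.

Maillard sampling has asymptotically optimal regret (Bian and Jun, 2022). The observer can therefore restore the quadratic cost with no first-order loss in regret.

## 5 How to Explore with the Least Divergence

For identification, the right quotas depend on the unknown private means. We fix a weight $\lambda\ge0$ for time, write $n=\log(1/\delta)$ and $\ell=\log n$, and minimize
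$$J_n=\frac{D}{n\ell}+\lambda\,\frac{\mathbb E[\tau]}{n}.$$

**Characteristics of Optimal Exploration.** Label the arms so that $\mu_1<\dots<\mu_K$. A *plan* consists of positive numbers $w_a$ for $a\in[K]$ and $x_{jb}$ for $j<b$, with $x_{jb}$ nondecreasing in $j$. In stage $j$, arm $j$ receives $w_jn$ pulls while each better arm $b$ is held at $x_{jb}\ell$ pulls.

Once stage $j$ is under way, returning to an earlier arm costs order $n^2$. The samples already taken must therefore suffice for every private mean vector that is still plausible at level $1/n$. These vectors are $\theta+v$ with $v$ in
$$\mathcal E_j(x)=\Big\{v\in\mathbb R^K:\ v_a=0\text{ for }a\le j,\ \ \tfrac12\sum_{b>j}x_{jb}v_b^2\le1\Big\}.$$
Put $w^{(j)}=(w_1,\dots,w_{j-1},\infty,\dots,\infty)$ for $j<K$, and $w^{(K)}=w$. A plan is *feasible* if

- **(F1)** $x_{jb}\,d(\mu_b,\mu_j)\ge1$ for all $j<b$;
- **(F2)** $w^{(j)}$ resolves $\theta+v$ for all $j\in[K]$ and $v\in\mathcal E_j(x)$.

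Define
$$C^*_\lambda=\inf_{(w,x)\text{ feasible}}\ \sum_{j<b}w_jx_{jb}\,d(\mu_b,\mu_j)+\lambda\sum_aw_a. \tag{2}$$
Appendix B shows that $0<C^*_\lambda<\infty$.

**Deceptive Exploration in Stages.** Assume $\ell\ge1$ and set
$$h=\ell^{-1/8},\qquad m=(1+h)\ell,\qquad M=\lceil\ell^2\rceil,\qquad B=\lceil n\ell^2\rceil.$$
The quantiles $L_a$ use this level $m$. A plan is *certified* for an estimate $(\tilde\mu,\tilde\theta)$ if

- its entries are ratios of positive integers at most $\ell^{1/4}$;
- (F1) holds for $\tilde\mu$;
- $w^{(j)}/(1+h)$ resolves $\tilde\theta+e+v$ for all $j$, all $\|e\|_\infty\le3h$ and all $v\in\sqrt{1+h}\,\mathcal E_j(x)$.

To *fill* an arm to $z$ means to pull it until its count is at least $z$. Ties are broken deterministically.

**Algorithm 1: Staged Worst-First**

1. **(Estimate)** Fill every arm to $\sqrt\ell$ and let $(\tilde\mu,\tilde\theta)$ be the empirical means. Relabel the arms in increasing order of $\tilde\mu$. Choose a certified plan that minimizes the cost in (2) evaluated at $\tilde\mu$. If $\tilde\mu\notin\mathcal U^K$ or no certified plan exists, set $j=1$ and go to step 3.
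2. **(Stages)** For $j=1,\dots,K$, do (a)–(d). Then go to step 4.
   - (a) Fill arm $j$ to $M$.
   - (b) For each $b>j$, fill $b$ to $x_{jb}\ell$. Keep pulling it until $L_b>\hat\mu_j(M)$ or $N_b=M$.
   - (c) Check that $L_b>\hat\mu_j(M)$ for all $b>j$, and that the current private empirical means satisfy $\|\hat\theta-\tilde\theta\|_\infty\le2h$. If the check fails, go to step 3.
   - (d) Fill arm $j$ to $w_jn$.
3. **(Recover)** Fill all arms $a\ge j-1$ to $M$. Then fill them to $B$, one at a time, in increasing order of $\hat\mu_a(M)$.
4. **(Stop)** While $N(t)/(n+\log(3Kt^4))$ does not resolve $\hat\theta$, pull a least-pulled arm. Recommend $\arg\max_a\hat\theta_a$.

**Theorem 2.** Let $\lambda\ge0$. The following hold on every instance.

(a) Algorithm 1 errs with probability at most $\delta$, is $1$-efficient, and has $J_n\to C^*_\lambda$.

(b) Every $\beta$-efficient family for the identification task has $\liminf J_n\ge\beta C^*_\lambda$.

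The case $\lambda=0$ gives the least possible divergence. As $\lambda\to\infty$ we have $C^*_\lambda/\lambda\to T^*$. The agent can thus come arbitrarily close to the sample complexity of an unobserved learner while keeping $D=O(n\log n)$.

**Corollary 1.** Consider agents that must recommend an arm by a known round $T$. Let $\epsilon>0$, and let $\Delta$ be the gap between the two largest private means.

(a) There is a family that, on every instance and for all large $T$, has $D\le\epsilon T$ and error probability at most
$$K\exp\Big(-\frac{\epsilon\Delta^2}{2K^2}\cdot\frac T{\log T}\Big).$$

(b) No family has both $D=O(T)$ and error probability $\exp(-\omega(T/\log T))$ on every instance.

## 6 Examples

The values below come from the formulas above and are not simulations.

**Comparison with Boosting.** Vurankaya et al. use unit-variance Gaussian arms with $\mu=(0.6,0.3,0,0.2)$. By their Theorem 1, boosting an arm with public gap $\Delta_a$ to $n$ pulls uses a budget of about $\Delta_a^2n^2/4$. For all arms together this is $0.1525\,n^2$. The leading term for Worst-First is $6n\log n$.

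**Two Arms.** Here $C^*_\lambda=2(\sqrt\lambda+\sqrt{1+\lambda})^2/(\theta_1-\theta_2)^2$, whatever the public means are.

**Impact of Irreversibility.** Take unit-variance Gaussian arms with $\mu=(0,1,2)$ and $\theta=(0,-1,1)$. Writing $z=\sqrt{2/x_{23}}$, problem (2) reduces to
$$C_0^*=\min_{0<z<1}\Big\{\frac4{(1-z)^2}+\frac1{2z^2}\Big\}=\frac{27}2.$$
Fixed costs $r_a$ would give only $9/2$. The extra cost arises because the agent must finish with arm 1 while it still knows little about arm 3.

## 7 Conclusion

We determined the first-order KL cost of exploring against an observer who expects Thompson Sampling. The cost is nearly linear in the number of samples, and for fixed quotas it depends on the public means only through their order. Our results are asymptotic and assume distinct means. Finite-time bounds, tied means and structured bandits remain open.

# Supplementary Materials

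## A Proofs of Technical Results

### A.1 Proof of Lemma 1

Let $\Pi_{a,s}$ be the public posterior of arm $a$ after $s\ge1$ samples, and let $G_{a,s}(y)=-\log\Pi_{a,s}(u\le y)$. We first study one arm with mean $\mu$ and prior $\Pi$, and drop the index $a$.

**Lemma 3.** Let $y\in\mathcal U$.

(a) If $y>\mu$, then $\mathbb P(\sup_sG_s(y)>m)\le Ce^{-m}$ for all $m\ge0$.

(b) If $y<\mu$ and $\gamma>0$, then $\sup_s\big(|G_s(y)-s\,d(\mu,y)|-\gamma s\big)_+$ is light-tailed.

The mirror statements for $-\log\Pi_s(u>y)$ follow by negating the rewards.

*Proof for a proper prior.* (a) Let $E=\{\sup_sG_s(y)>m\}$. Draw the mean from $\Pi$ and then draw the data. At the first $s$ with $G_s(y)>m$, the conditional probability that the mean is at most $y$ is below $e^{-m}$. Hence
$$\int_{u\le y}\mathbb P_u(E)\,d\Pi(u)\le e^{-m}.$$
The posterior odds of $\{u>y\}$ equal
$$\int_{u>y}\prod_{i\le s}\frac{f_u}{f_y}(X_i)\,d\Pi\ \Big/\int_{u\le y}\prod_{i\le s}\frac{f_u}{f_y}(X_i)\,d\Pi,$$
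which increases in each observation $X_i$. The family is stochastically increasing in $u$, so $\mathbb P_u(E)$ is nondecreasing. Thus $\mathbb P_\mu(E)\le e^{-m}/\Pi([\mu,y])$.

(b) Write $d=d(\mu,y)$. For a compact interval $F\subset\mathcal U$, let $\log\bar f_F$ be the $\Pi$-average of $\log f_u$ over $F$. By Jensen's inequality,
$$\int_F\prod_if_u(X_i)\,d\Pi\ge\Pi(F)\prod_i\bar f_F(X_i).$$

First take $F=[y',y]$ so short that $d(\mu,u)\le d+\gamma/2$ on $F$. Then
$$G_s(y)\le\log\int\prod_{i\le s}\frac{f_u}{f_\mu}(X_i)\,d\Pi-\log\Pi(F)+\sum_{i\le s}\log\frac{f_\mu}{\bar f_F}(X_i).$$
The integral is a nonnegative martingale with mean one. By Ville's inequality, its logarithm ever exceeds $v$ with probability at most $e^{-v}$. The last sum is a random walk whose increments are affine in $X_i$ and have mean at most $d+\gamma/2$. By Chernoff's bound it exceeds $s(d+\gamma)+v$ with probability at most $e^{-c(s+v)}$. Summing over $s$ controls the upper deviations.

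Next take $F$ around $\mu$ with $d(\mu,u)\le\gamma/2$ on $F$. If $\hat\mu(s)\ge y$, the likelihood increases on $\{u\le y\}$, so
$$G_s(y)\ge\log\Pi(F)+\sum_{i\le s}\log\frac{\bar f_F}{f_y}(X_i).$$
These increments have mean at least $d-\gamma/2$. Hence $\mathbb P(G_s(y)<s(d-\gamma))\le Ce^{-cs}$. Since $G_s\ge0$, a shortfall larger than $v$ requires $s>v/d$. Summing over these $s$ controls the lower deviations.

*Proof for the flat prior.* Scale to unit variance and let $\psi(z)=-\log\mathbb P(\mathcal N(0,1)>z)$. Then $G_s(y)=\psi(\sqrt s(\mu-y)+\zeta_s)$, where each $\zeta_s$ is standard normal.

For $z,z'\ge0$ we have $\psi(z+z')\ge\psi(z)+z'^2/2$. So for $y>\mu$ and $m\ge\log2$,
$$\mathbb P(G_s(y)>m)\le e^{-m-s(y-\mu)^2/2}.$$
Summing over $s$ gives (a). For $y<\mu$, the bounds $z_+^2/2\le\psi(z)\le(|z|+2)^2/2$ give
$$|G_s(y)-s\,d(\mu,y)|\le\gamma s/2+C(|\zeta_s|+2)^2.$$
A union bound over $s$ gives (b). ∎

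**Upper Bound in Lemma 1.** Choose $y<\mu_a$ above all worse means, with $d(\mu_b,y)\le(1+\gamma/2)d(\mu_b,\mu_a)$ for all better arms $b$. The posterior draws are independent, so
$$\pi_{\mathrm{ref},t}(a)\ge\Pi_{a,N_a}(u>y)\prod_{b\ne a}\Pi_{b,N_b}(u\le y).$$
Apply Lemma 3(a) to the worse arms, its mirror to arm $a$, and Lemma 3(b) to the better arms.

**Lower Bound in Lemma 1.** Choose $y_a>\mu_a$ in $\mathcal U$ below all better means, with $d(\mu_b,y_a)\ge(1-\gamma/2)d(\mu_b,\mu_a)$ for all better arms $b$. Lemma 3(b) gives
$$G_{b,s}(y_a)\ge(1-\gamma)\,s\,d(\mu_b,\mu_a)-V\qquad\text{for all $s$, whenever }\mu_b>\mu_a. \tag{3}$$
Its mirror gives $\Pi_{a,s}(u>y_a)\le e^{V-cs}$. If the draw of $a$ is the largest, then either it exceeds $y_a$ or all better arms draw at most $y_a$. Therefore
$$\pi_{\mathrm{ref},t}(a)\le e^{V-cN_a}+e^{KV-(1-\gamma)I_a(N)}.$$
Finite sums of light-tailed variables are light-tailed. After enlarging $V$, both Lemma 1 and (3) hold for all arms. ∎

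### A.2 Proof of Lemma 2

(a) Let $F=\sum_{t\le H}(S_t-\log\rho)_+$, which is a function of the public record. Under the reference, the conditional mean of $e^{(S_t-\log\rho)_+}$ is at most
$$\sum_a\max\{\pi_{\mathrm{ref},t}(a),1/\rho\}\le1+K/\rho.$$
So $\log\mathbb E^{\mathrm{ref}}e^F\le KH/\rho$. The Donsker–Varadhan inequality $D_H\ge\mathbb E F-\log\mathbb E^{\mathrm{ref}}e^F$ gives the claim.

(b) Include the private rewards in the record. The agent's law then has a density with respect to the reference law. It equals $e^S$ on records that follow the agent's rule up to a finite $\tau$, and zero elsewhere. The divergence of these laws is $\mathbb E[S]$, and data processing gives $D\le\mathbb E[S]$. Splitting $\mathcal A$ according to whether $S>z$ gives the second claim. ∎

### A.3 Proof of Theorem 1(a) and (c)

Fix $\gamma$, and take $y_a$ and $V$ from A.1. Note that $L_a\le y$ exactly when $G_{a,N_a}(y)\le m$. Let $\mathcal G$ be the event that $\sup_sG_{a,s}(y_a)\le m$ for all $a$. By Lemma 3(a), $\mathbb P(\mathcal G^c)\le Ce^{-m}$.

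Work on $\mathcal G$. Suppose arm $b$ has $s\ge1$ samples and is pulled while a worse arm $a$ is below its quota. Then $L_b\le L_a\le y_a$, so (3) gives $(1-\gamma)s\,d(\mu_b,\mu_a)\le m+V$. Hence, whenever $a$ is pulled up to time $\tau$,
$$I_a(N)\le r_am/(1-\gamma)+C(V+1).$$
Off $\mathcal G$ we still have $I_a(N)\le Cn$. Lemma 1 now gives
$$S\le\frac{1+\gamma}{1-\gamma}\,m\sum_ar_a\lceil nq_a\rceil+Cn(V+1)+Cn^2\mathbf 1_{\mathcal G^c}.$$

For $m=\log n$, the last two terms have mean $O(n)$. Applying Lemma 2(b) and letting $\gamma\to0$ gives $\limsup D/(n\log n)\le R$. The family is therefore $1$-efficient, and part (b) gives the matching lower bound.

For (c), with probability at least $1-Ce^{-m}$ the event $\mathcal G$ holds and $V\le Cm$. In that case $S\le Cnm$, and Lemma 2(b) applies. ∎

### A.4 Proof of Theorems 1(b) and 2(b)

Fix an instance $\nu$ with $\mu_1<\dots<\mu_K$. For the quota task set $\lambda=0$. We may assume that $\liminf J_n$ is finite and pass to a subsequence attaining it. Along it, $D=O(n\ell)$ at $\nu$. "With high probability" means with probability tending to one.

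We use the following change of measure. Let $\nu'$ be an instance, and let $d_a$ be the KL divergence between the reward pairs of arm $a$ under $\nu$ and $\nu'$. Let $E$ be an event determined at a finite stopping time $\sigma$. Suppose that on $E$ we have $N_a(\sigma)\le v_az$ for each arm with $d_a>0$, where $\sum_{a:d_a>0}v_ad_a<\alpha$. Then, as $z\to\infty$,
$$\mathbb P_\nu(E)\le e^{\alpha z}\,\mathbb P_{\nu'}(E)+O(1/z). \tag{4}$$
Indeed, on $E$ the log-likelihood ratio is a sum of random walks with drifts $d_a$, each run for at most $v_az$ steps. By Kolmogorov's maximal inequality, it exceeds $\alpha z$ on $E$ with probability $O(1/z)$.

**Step 1: Enough samples are needed.** For the identification task we claim that, on every instance,
$$\mathbb P_\nu(N(\tau)\le nu)=O(1/n)\quad\text{if }u\in(0,\infty]^K\text{ does not resolve }\theta. \tag{5}$$
Some arm $b\ne a^*$ has $(\theta_{a^*}-\theta_b)^2<2(1/u_{a^*}+1/u_b)$. Move these two means toward each other, in proportion to $1/u_{a^*}$ and $1/u_b$, until they have just crossed. This gives an instance $\nu'$ in which $a^*$ is not best and $\sum_{a:d_a>0}u_ad_a<1$. Apply (4) with $z=n$ and $\alpha<1$ to the event that $N(\tau)\le nu$ and $a^*$ is recommended. Both error probabilities are at most $e^{-n}$, so (5) follows.

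Now take $u$ with one small entry and all others infinite. This gives $w_0>0$, depending only on $\theta$, such that
$$\mathbb P_\nu\big(\min_aN_a(\tau)\le w_0n\big)=O(1/n). \tag{6}$$
For the quota task, (6) holds with $w_0=\min_aq_a/2$.

**Step 2: The agent rarely returns to a worse arm.** Fix $0<\xi<w_0/4$ and put $k=\lceil\xi n\rceil$. Let $\sigma_b$ be the round of the $k$-th pull of arm $b$. Let $\mathcal R_{ab}$ be the event that arm $a$ is pulled at least $2k$ times in $(\sigma_b,\tau]$. On every instance in which $a$ is publicly worse than $b$,
$$\mathbb P(\mathcal R_{ab})\le n^{-\beta+o(1)}. \tag{7}$$

To see this, note that at least $k$ of those pulls occur with $N_a,N_b\ge k$. By Lemma 1, each has price at least $ck-V$. Lemma 2(a) with $\rho=H=\lceil n\mathbb E[\tau]\rceil$ gives
$$D+K\ge k\,(ck-\sqrt n-\log H)\ \mathbb P(\mathcal R_{ab},\ \tau\le H,\ V\le\sqrt n).$$
Here $\log H=o(n)$, $\mathbb P(\tau>H)\le1/n$ and $D\le n^{2-\beta+o(1)}$. This proves (7).

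By (6) and (7), under $\nu$ we have $\sigma_1<\dots<\sigma_K\le\tau$ with high probability.

**Step 3: The limit is a feasible plan.** Define
$$\hat w_a=N_a(\tau)/n,\qquad \hat x_{jb}=N_b(\sigma_j\wedge\tau)/\ell.$$
These take values in the compact space $[0,\infty]$. Along a further subsequence they converge jointly in law to a random $(w,x)$. An open set whose probability tends to zero is null for the limit. Hence, almost surely, $w_a\ge w_0$ and $x_{jb}$ is nondecreasing in $j$.

*Public constraint.* Let $j<b$ and $v\,d(\mu_b,\mu_j)<\beta$. Form $\nu'$ by moving $\mu_b$ to a value $\mu_b'$ just below $\mu_j$, with $v\,d(\mu_b,\mu'_b)<\beta$. The event
$$E=\{\sigma_j\le\tau,\ N_b(\sigma_j)\le v\ell\}$$
implies $N_b(\tau)\le w_0n$ or $\mathcal R_{bj}$. So (6) and (7) give $\mathbb P_{\nu'}(E)\le n^{-\beta+o(1)}$. By (4) with $z=\ell$ and $\alpha<\beta$, we get $\mathbb P_\nu(E)\to0$. Therefore
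$$x_{jb}\,d(\mu_b,\mu_j)\ge\beta\quad\text{almost surely}. \tag{8}$$

*Private constraint (identification task).* Let $j<K$, and let $\theta'$ have distinct entries and agree with $\theta$ on arms $1,\dots,j$. Take positive vectors $u,v$ such that $\frac12\sum_{b>j}v_b(\theta'_b-\theta_b)^2<\beta$ and $(u+3\xi)^{(j)}$ does not resolve $\theta'$. Consider
$$E=\{\sigma_j\le\tau,\ \ N_a(\sigma_j)\le u_an\text{ for }a<j,\ \ N_b(\sigma_j)\le v_b\ell\text{ for }b>j\}.$$
This event implies either $\mathcal R_{aj}$ for some $a<j$, or $N(\tau)\le n(u+3\xi)^{(j)}$. By (5) and (7), it has probability at most $n^{-\beta+o(1)}$ under $(\mu,\theta')$. So $\mathbb P_\nu(E)\to0$ by (4). Since $N_a(\sigma_j)\le N_a(\tau)$ when $\sigma_j\le\tau$, the event
$$\{w_a<u_a\text{ for }a<j,\ \ x_{jb}<v_b\text{ for }b>j\} \tag{9}$$
is null.

Suppose $x$ and $w_1,\dots,w_{K-1}$ are finite, and $(w+3\xi,x/\beta)$ violates (F2) at some $j<K$. Failure of (1) is an open condition. Hence (9) occurs for some admissible choice with $u$, $v$ and $\theta'-\theta$ rational. There are countably many such choices, so this has probability zero. In the same way, (5) shows that $w$ resolves $\theta$ almost surely.

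**Step 4: The agent pays for the plan.** For $j<K$ put $\hat p_j=\sum_{b>j}\hat x_{jb}\,d(\mu_b,\mu_j)$, and let $p_j$ be its limit. By (8), $p_j\ge\beta r_j\ge\beta$.

Fix $\gamma<\beta/10$ and $\Lambda\ge1$, and take $H=\lfloor n^{1+\gamma}\rfloor$ and $\rho=n^\gamma$. Let $\mathcal G$ be the event that $\sigma_1<\dots<\sigma_K\le\tau$, no $\mathcal R_{jK}$ with $j<K$ occurs, all $\hat p_j\ge\beta/2$, and $V\le\gamma\ell$. It has high probability. On $\mathcal G$ and for large $n$, Lemma 1 shows that each pull of an arm $j<K$ after $\sigma_j$ satisfies
$$S_t-\log\rho\ge\ell\big[(1-\gamma)(\hat p_j\wedge\Lambda)-2\gamma\big]\ge\beta\ell/4.$$

If $\sigma_K>H$, all but $Kk$ of the first $H$ rounds are such pulls. Lemma 2(a) and $D=O(n\ell)$ then give $\mathbb P(\mathcal G,\sigma_K>H)=O(n^{-\gamma})$. So $\mathcal G'=\mathcal G\cap\{\sigma_K\le H\}$ has high probability.

On $\mathcal G'$, arm $j$ is pulled at least $N_j(\tau)-3k$ times in $(\sigma_j,\sigma_K]$. Applying Lemma 2(a) again,
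$$\frac{D+Kn}{n\ell}\ge\mathbb E\Big[\mathbf 1_{\mathcal G'}\sum_{j<K}\big((\hat w_j\wedge\Lambda)-4\xi\big)_+\big((1-\gamma)(\hat p_j\wedge\Lambda)-2\gamma\big)_+\Big].$$
The sum is a bounded continuous function of $(\hat w,\hat x)$. Let $n\to\infty$, then $\Lambda\to\infty$ and $\gamma\to0$. Together with Fatou's lemma for $\tau/n$, this gives
$$\liminf J_n\ge\mathbb E\Big[\sum_{j<K}(w_j-4\xi)\,p_j+\lambda\sum_aw_a\Big]. \tag{10}$$

For the quota task, $w_j\ge q_j$ and $p_j\ge\beta r_j$. Letting $\xi\to0$ proves Theorem 1(b).

For identification, (10) shows that $x$ and $w_1,\dots,w_{K-1}$ are almost surely finite, and so is $w_K$ if $\lambda>0$. By Step 3, $(w+3\xi,x/\beta)$ satisfies (F1) and (F2). If $\lambda=0$ and $w_K=\infty$, adding $3\xi$ has made the inequalities (1) for $\theta$ strict. A large finite $w_K$ is then feasible at the same cost. Since $\beta\le1$ and $w_a\ge w_0$, the right side of (10) is at least
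$$\beta\,\frac{w_0-4\xi}{w_0+3\xi}\,C^*_\lambda.$$
Letting $\xi\to0$ proves Theorem 2(b). ∎

### A.5 Proof of Theorem 2(a)

**Correctness.** Suppose arm $b\ne a^*$ is recommended when $N_b=s$ and $N_{a^*}=s'$. Then
$$\hat\theta_b(s)-\hat\theta_{a^*}(s')\ge\sqrt{2\big(n+\log(3Ks^2s'^2)\big)(1/s+1/s')}.$$
This has probability at most $\delta/(3Ks^2s'^2)$. The sum over $b,s,s'$ is at most $\delta$.

**Two events.** Fix $\gamma<1/4$, take $y_a$ and $V$ from A.1, and let $n$ be large. Let $g>0$ be smaller than all pairwise public and private gaps, with $\mu_a+g\in\mathcal U$ for all $a$. Let $\mathcal G$ be the event that

- (G1) $\sup_sG_{a,s}(\mu_a+g/3)\le m$ and $|\hat\mu_a(M)-\mu_a|\le g/3$ for all $a$;
- (G2) $\frac12\sum_as_a(\hat\theta_a(s_a)-\theta_a)^2\le m$ for all $s\in[M]^K$;
- (G3) for all $a$, $|\hat\theta_a(s)-\theta_a|$ is at most $h$ when $s\ge M$, and at most $n^{-1/4}$ when $s\ge n/\ell$.

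We bound the failure of (G1) by Lemma 3(a) and Chernoff's bound. For (G2) we use $M^K\,\mathbb P(\chi^2_K>2m)$, and for (G3) we sum Gaussian tails. This gives
$$\mathbb P(\mathcal G^c)\le\ell^Ce^{-m}=n^{-1}\ell^Ce^{-\ell^{7/8}}.$$

Let $\mathcal T$ be the event that $V\le\sqrt\ell$ and that every public or private empirical mean of at least $\sqrt\ell$ samples has error at most $h$. Chernoff's bound gives $\mathbb P(\mathcal T^c)\le Ce^{-c\ell^{1/4}}$.

**Cost off $\mathcal G$.** Let $V'$ be the largest $s$ with $\max_a|\hat\theta_a(s)-\theta_a|>g/4$, or $0$ if there is none. It is light-tailed. All counts are at most $B$ when step 4 begins. That step ends at the latest when all counts equal $\max(B,V'+1)$, because $4(n+\log(3K^5s^4))/s\le g^2/4$ for all $s\ge B$.

Thus $\tau\le K(B+V'+1)$, and Lemma 1 gives $S\le\tau(C\tau+V)$. Hence
$$\mathbb E[(S+\tau)\mathbf 1_{\mathcal G^c}]\le CB^2\,\mathbb P(\mathcal G^c)+C=o(n). \tag{11}$$

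**Cost on $\mathcal G\setminus\mathcal T$.** Use the algorithm's labels, and suppose the check of stage $j$ passes on $\mathcal G$. This has two consequences.

First, for $b>j$, (G1) gives
$$\mu_b+g/3\ge L_b>\hat\mu_j(M)\ge\mu_j-g/3.$$
So all later arms are publicly better than $j$.

Second, put $v_b=\theta_b-\hat\theta_b$ for $b>j$, and $v_a=0$ otherwise. Since $x_{jb}\ell\le N_b\le M$, (G2) gives $v\in\sqrt{1+h}\,\mathcal E_j(x)$. The check and (G3) give $\|\theta-\tilde\theta-v\|_\infty\le3h$. The plan is certified, so $w^{(j)}/(1+h)$ resolves $\theta$.

By the second consequence, when step 4 begins there is $\bar w$ such that $\bar w/(1+h)$ resolves $\theta$ and
$$N_a\ge n\min(\bar w_a,\ell^2)\ge n/\ell\qquad\text{for all }a.$$
We take $\bar w=w$ if all checks pass, $\bar w=w^{(j-1)}$ if stage $j\ge2$ fails, and $\bar w=(\infty,\dots,\infty)$ otherwise. At that time $t\le KB$. For $b\ne a^*$ and $g_b=\theta_{a^*}-\theta_b$, we get
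$$2\big(n+\log(3Kt^4)\big)\Big(\frac1{N_{a^*}}+\frac1{N_b}\Big)\le\big(1+O(\ell/n)\big)\Big(\frac{g_b^2}{1+h}+\frac4{\ell^2}\Big)\le(g_b-2n^{-1/4})^2.$$
By (G3), step 4 makes no pulls.

By the first consequence, step 2 takes arms beyond $M$ pulls in their true public order, starting from the worst. By (G1), step 3 continues in that order from arm $j-1$. So whenever an arm is pulled, every better arm has at most $M$ pulls. Lemma 1 gives $S\le KB(CM+V)$ on $\mathcal G$. By the Cauchy–Schwarz inequality,
$$\mathbb E[(S+\tau)\mathbf 1_{\mathcal G\setminus\mathcal T}]\le Cn\ell^4\,\mathbb P(\mathcal T^c)^{1/2}=o(n). \tag{12}$$

**Cost on $\mathcal G\cap\mathcal T$.** Here the estimated order is correct. We first show that a nearly optimal certified plan exists.

Take a feasible plan $(w^\circ,x^\circ)$ of cost at most $(1+\gamma)C^*_\lambda$. Multiply it by $1+\gamma$ and round up to a fine common rational grid. The result is a fixed plan $(w',x')$ of cost at most $(1+\gamma)^4C^*_\lambda$. For large $n$, its entries have the required form, and (F1) holds for $\tilde\mu$ by continuity. Also,
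$$\sqrt{1+h}\,\mathcal E_j(x')\subset\mathcal E_j(x^\circ),\qquad w'/(1+h)\ge(1+\gamma/2)w^\circ.$$
Each vector $\tilde\theta+e+v$ is within $4h$ of $\theta+v$. By Lemma 4 in Appendix B, $(w',x')$ is certified.

Estimated and true costs agree up to a factor $1+o(1)$, uniformly over plans. So the chosen plan $(w,x)$ has true cost at most $(1+\gamma)^5C^*_\lambda$.

On $\mathcal T$ the private check always passes, and $\hat\mu_j(M)\le y_j$. By (3), $L_b>y_j$ whenever
$$(1-\gamma)N_b\,d(\mu_b,\mu_j)>m+\sqrt\ell.$$
This holds if $N_b=M$. By (F1) for $\tilde\mu$, it also holds if $N_b\ge(1+2\gamma)x_{jb}\ell$. So all checks pass. The numbers $x_{jb}$ are bounded below and nondecreasing in $j$, so $N_b\le(1+3\gamma)x_{jb}\ell$ during step 2(d) of stage $j$.

At most $KM$ pulls occur outside step 2(d). Therefore $\tau\le n\sum_aw_a+KM$, and Lemma 1 gives
$$S\le(1+\gamma)(1+3\gamma)\,n\ell\sum_{j<b}w_jx_{jb}\,d(\mu_b,\mu_j)+\tau\sqrt\ell+CM^2.$$
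Since $w_a\le\ell^{1/4}$, the last two terms are $o(n\ell)$.

Combine these bounds with (11), (12) and Lemma 2(b), and let $\gamma\to0$. We obtain $\limsup J_n\le C^*_\lambda$. Also $\mathbb E[\tau]=O(n\ell^2)$, so the family is $1$-efficient, and Theorem 2(b) gives $J_n\to C^*_\lambda$. ∎

### A.6 Proof of Corollary 1

(a) Run Worst-First with $q_a=1$, $n=\lceil2\epsilon T/(K^2\log T)\rceil$ and $m=\log n$. Recommend the arm with the largest private empirical mean. For large $T$ we have $\tau=Kn\le T$. Since $R=K(K-1)/2$, Theorem 1 gives $D=(1-1/K+o(1))\,\epsilon T$. The error probability is at most $Ke^{-n\Delta^2/4}$.

(b) Suppose such a family exists. For any $\Lambda>0$, index it by $n=\Lambda T/\log T$. It then performs the identification task and is $1$-efficient. The proof of Theorem 2(b) applies along any sequence $n\to\infty$, so $\liminf D/T\ge\Lambda C^*_0$. Since $\Lambda$ is arbitrary and $C_0^*>0$, this contradicts $D=O(T)$. ∎

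### A.7 Proof of Proposition 1

Let $K$ be the best public arm.

(a) Put $\Sigma_T=\sum_{t\le T}S_t$. Lemma 2(a) with $\rho=1$ gives $\mathbb E[\Sigma_T]=O(T)$. By Lemma 1, a pull of $a\ne K$ has price at least $c\min(N_a,N_K)-V$. So for each $\Lambda$, almost surely only finitely many pulls of $a$ have price below $\Lambda$. At most $\Sigma_T/\Lambda$ of the other pulls occur by round $T$. Hence $N_a(T)/T\to0$ and $N_K(T)/T\to1$ in probability.

Let $k=\lceil\sqrt T\rceil$. With high probability, $N_K(k)\ge k/2$ and $V\le ck/4$. Then every pull of $a$ after its $k$-th has price at least $ck/4$. Thus $N_a(T)\le k+4\Sigma_T/(ck)$, which proves the claim.

(b) Take $a\ne K$ and put $g=\mu_K-\mu_a$. A random walk with positive drift stays positive with positive probability. So the event $\{\hat\mu_K(s)>\mu_K-g/3\text{ for all }s\}$ has positive probability.

Set $\rho=H=\lceil n\mathbb E[\tau]\rceil$. Bound (6) does not depend on the reference. With high probability, $\tau\le H$, $N_a(\tau)>w_0n$, and $\hat\mu_a(s)\le\mu_a+g/3$ for all $s\ge w_0n/2$.

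The normalizing constant of Maillard sampling is at least one. On the intersection of these events, $\Omega(n)$ of the first $H$ rounds therefore have price at least $w_0ng^2/36$. Since $\log\rho=o(n)$, Lemma 2(a) gives $D=\Omega(n^2)$. ∎

## B Properties of Problem (2)

Condition (1) is preserved when $w$ increases. It is also stable in the following sense.

**Lemma 4.** For $w\in(0,\infty]^K$ and $\kappa>1$ there is $\eta>0$ with the following property. If $w$ resolves $\theta$ and $\|\theta'-\theta\|_\infty\le\eta$, then $\kappa w$ resolves $\theta'$.

*Proof.* If all entries of $w$ are infinite, every vector is resolved. Otherwise let $w_{\max}$ be the largest finite entry, and set $2\eta=(1-\kappa^{-1/2})\sqrt{2/w_{\max}}$. For any pair with a finite entry, scaling by $\kappa$ lowers the right side of (1) by at least $2\eta$.

Let arm $a$ satisfy (1) for $w$ and $\theta$. If $w_a<\infty$, the same arm works for $\kappa w$ and $\theta'$. If $w_a=\infty$, take the arm with the largest $\theta'$ among those with infinite entries. It needs no margin against those arms, and against the others it does at least as well as $a$. ∎

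By (F1), and by (F2) at $j=K$,
$$C^*_\lambda\ge\inf\Big\{\sum_a(r_a+\lambda)w_a:\ w\text{ resolves }\theta\Big\}>0.$$
The right side is the constant for identification with fixed costs $r_a+\lambda$.

Conversely, let a finite $w$ resolve $\theta$, and let $\kappa>1$. Take all $x_{jb}$ equal and large enough that (F1) holds and every $v\in\mathcal E_j(x)$ has $\|v\|_\infty\le\eta$. By Lemma 4, $(\kappa w,x)$ is feasible. Hence $C^*_\lambda<\infty$, and letting $\kappa\to1$ shows that $C^*_\lambda/\lambda\to T^*$ as $\lambda\to\infty$.
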